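# Beating the Factor 2 for Preemptive Generalized Min Sum Set Cover with Sets of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract** In Preemptive Generalized Min Sum Set Cover, $n$ elements of unit length are processed on one machine with interruptions allowed. A set $S$ is covered once its elements have together received $\kappa(S)$ units of processing, where $\kappa(S)$ is an integer, and the total weighted cover time is to be minimized. Im, Sviridenko and van der Zwaan gave a 2-approximation. For sets of unrestricted size, no smaller constant is possible under a variant of the Unique Games Conjecture.

We show that the factor 2 can be beaten whenever the sets have bounded size. For sets of size at most $d$ and arbitrary requirements, we give a randomized $(2-\Omega(d^{-35}))$-approximation. If in addition all requirements are one, we obtain the ratio $2-2/(6d+1)$. Both bounds are relative to a linear program whose integrality gap is at least $2-2/(d+1)$. For unit requirements this gap is therefore $2-\Theta(1/d)$.

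**Keywords** Set cover · Preemption · Cover time · Randomized rounding · Integrality gap

## 1 Introduction

Generalized Min Sum Set Cover was introduced by Azar, Gamzu and Yin [2]. An instance consists of the ground set $[n]$ and a family $\mathcal S$ of subsets, each with a weight $w_S\ge0$ and a requirement $\kappa(S)\in\{1,\dots,|S|\}$. An ordering of $[n]$ covers $S$ at the position of the $\kappa(S)$-th element of $S$, and one minimizes the weighted sum of these positions.

The case $\kappa\equiv1$ is Min Sum Set Cover, whose approximation threshold is 4 unless P = NP [8]. For general requirements the ratio went from 485 [4] through 28 [14], 12.4 [9], 4.642 [3] and 4.509 [6] to the optimal value 4, due to Sheng, Xu and Zhang [13].

This paper concerns the preemptive problem of Im, Sviridenko and van der Zwaan [9]. Each element needs one unit of time on a single machine and may be split into pieces. The cover time $C_S$ is the first moment at which the elements of $S$ have together received $\kappa(S)$ units. The objective is $\sum_S w_SC_S$.

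The main theorem of [9] is a 2-approximation. It stretches the solution of a configuration LP by a random factor, a technique from [12, 11] that also gives the ratio $2+\epsilon$ in related models [10]. As observed in [9], the hardness result of Bansal and Khot [5] excludes any constant below 2, assuming their variant of the Unique Games Conjecture and P ≠ NP. A better guarantee must then depend on the instance. We study its dependence on $d=\max_S|S|$.

We know of two earlier cases with a ratio below 2. If $\kappa(S)=|S|$ for all sets, preemption does not help, and Farhadi et al. [7], building on Ambühl et al. [1], obtain $2-2/(d+1)$. If $d=2$ and $\kappa\equiv1$, the LP-based $16/9$-approximation of Bansal et al. [3] for Min Sum Vertex Cover applies. We are not aware of a constant below 2 for general requirements at any fixed $d\ge3$.

### 1.1 Our Results

Our main result, Theorem 1, is a randomized $(2-\Omega(d^{-35}))$-approximation for sets of size at most $d$. The requirements are arbitrary and may differ from set to set. The saving is small, and we have not optimized the exponent. When $\kappa\equiv1$, Theorem 2 gives the ratio $2-2/(6d+1)$.

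For sets of any size, Theorem 3 gives a deterministic schedule in which every set satisfies $C_S\le 2C_S^{LP}-1$, where $C^{LP}_S$ is its cover time in the LP. The corresponding per-set bound in [9] holds in expectation.

Theorem 4 shows that our LP and the configuration LP of [9] both have integrality gap at least $2-2/(d+1)$. Thus the gap of each is $2-d^{-\Theta(1)}$ in general and $2-\Theta(1/d)$ for unit requirements. We do not determine the exponent in the general case.

After stretching the LP solution, we round the progress of each element independently to a grid. This is a fine-grained form of the $\alpha$-point rounding used in [14, 3]. Integer requirements lie on the grid, so a set is covered without overshoot and, on average, slightly early.

This gain is destroyed if some element of the set is about to be completed, because that element cannot make up for the rounding errors of the others. A similar obstruction appears for the non-preemptive problem in [13], where it is removed by a forward-looking kernel. Our remedy is different. Every element runs slightly ahead of its nominal progress and pays for this lead by a rare, much longer stall.

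### 1.2 Organization

Section 2 sets up the LP and the rounding procedure and proves the main theorem. Section 3 treats unit requirements. Section 4 gives the deterministic bound, and Section 5 the integrality gap.

## 2 Approximation Below 2 for Sets of Bounded Size

We prove the following.

**Theorem 1** *There is an absolute constant $c_0>0$ such that Preemptive Generalized Min Sum Set Cover with sets of size at most $d$ has a randomized polynomial time $(2-c_0d^{-35})$-approximation algorithm.*

The running time is polynomial even when $d$ is part of the input. As is usual for $\alpha$-point algorithms, we allow sampling of real numbers from explicit densities and exact computation with them. We write $y_+=\max\{y,0\}$.

### 2.1 The LP and its validity

We use the knapsack cover relaxation of [4] in a compact form. For $t=0,\dots,n$, the variable $x_{e,t}$ is the amount of $e$ processed by time $t$, and $z_{S,t}$ is the extent to which $S$ is covered by then.

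$$
\begin{aligned}
\min\ &\sum_S w_SC_S^{LP},\qquad\text{where } C_S^{LP}=\sum_{t=0}^{n-1}(1-z_{S,t})&&(\mathsf{LP})\\
\text{s.t. }\ &0=x_{e,0}\le x_{e,1}\le\dots\le x_{e,n}=1&&\forall e\\
&\textstyle\sum_e x_{e,t}=t&&\forall t\\
&0\le v_{S,e,t}\le\min\{x_{e,t},z_{S,t}\}&&\forall S,\ e\in S,\ t\\
&\textstyle\sum_{e\in S}v_{S,e,t}=\kappa(S)z_{S,t},\quad z_{S,t}\le z_{S,n}=1&&\forall S,t
\end{aligned}
$$

The next lemma is essentially [9, Proposition 4].

**Lemma 1** *For every preemptive schedule, $\mathsf{LP}$ has a feasible solution with $C^{LP}_S=C_S$ for all $S$.*

*Proof* Read $x$ off the schedule. Fix $S$ and put $\kappa=\kappa(S)$, $t^*=\lceil C_S\rceil-1$ and $\delta=C_S-t^*$. Let $z_{S,t}$ be $0$ before $t^*$, $1-\delta$ at $t^*$, and $1$ afterwards. Then $C_S^{LP}=C_S$.

Suitable values $v$ exist if $\sum_{e\in S}\min\{x_{e,t},z_{S,t}\}\ge\kappa z_{S,t}$. This is clear for $t\ne t^*$. It is also clear at $t^*$ if $\kappa$ elements of $S$ have $x_{e,t^*}\ge1-\delta$. Otherwise at most $\kappa-1$ terms are truncated, each by at most $\delta$. Since $\sum_{e\in S}x_{e,t^*}\ge\kappa-\delta$, the truncated sum is at least $\kappa(1-\delta)$. □

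Fix an optimal solution. Interpolate it linearly to functions $x_e(t)$, $z_S(t)$, $v_{S,e}(t)$, which are kept constant for $t\ge n$. Since $z_S(0)=0$ and $z_S(n)=1$,

$$\sum_e x_e(t)\le t,\qquad \int_0^\infty(1-z_S(t))\,dt=C_S^{LP}-\tfrac12. \tag{1}$$

A *profile* of $S$ is a vector $p\in[0,1]^S$ with $\sum_e p_e=\kappa(S)$. For every $S$ and $t$ there is a profile $p$ with

$$x_e(t)\ge z_S(t)\,p_e\qquad\text{for all } e\in S. \tag{2}$$

Take $p_e=v_{S,e}(t)/z_S(t)$, or any profile if $z_S(t)=0$.

### 2.2 Rounding procedure

Let $Y_e:[0,\infty)\to[0,1]$, $e\in[n]$, be nondecreasing right-continuous functions that eventually equal 1. Let $t_S$ be the first $t$ with $\sum_{e\in S}Y_e(t)\ge\kappa(S)$. We turn $Y$ into a schedule as follows. Go through the sets in nondecreasing order of $t_S$, and for each one bring every element $e\in[n]$ up to the total amount $Y_e(t_S)$. Then process whatever remains. This gives

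$$C_S\le\sum_{e\in[n]}Y_e(t_S). \tag{3}$$

A *rounding map* is a random nondecreasing right-continuous function $R:[0,\infty)\to[0,1]$ with $R(1)=1$ and $\mathbb E[R(y)]\le y$ for all $y$. A *scheme* first draws a number $\lambda\in(0,1]$ and the law of a rounding map $R$. It then draws independent copies $R_e$ of $R$ and sets

$$Y_e(t)=R_e\big(x_e(t)/\lambda\big).$$

The *excess* of the scheme is $\theta=d\cdot\mathbb E[\sup_y(R(y)-y)]$.

The stretching in [9] corresponds to $R(y)=\min\{1,y\}$. For all maps used below, $Y_e$ is piecewise linear, possibly with jumps. It has polynomially many breakpoints, each a root of an equation of degree at most two. So the schedule can be computed in polynomial time.

The following lemma shows that a scheme only needs to be good on average over the LP coverage $z$. Plain stretching can then even out the guarantee.

**Lemma 2** *Consider a scheme with excess $\theta$ and a Lipschitz function $U$ on $[0,1]$ with $U(1)=0$. Suppose that for every $S\in\mathcal S$, every profile $p$ of $S$ and every $z\in[0,1]$,*

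$$\mathbb E\Big[\frac1\lambda\,\mathbf 1\Big[\sum_{e\in S}R_e(zp_e/\lambda)<\kappa(S)\Big]\Big]\le U(z). \tag{4}$$

*Let $\pi\in[0,1]$ and $c=2-2\pi\big(1-\int_0^1U\big)$. If $\pi U'\ge-c$ almost everywhere and $\pi\theta\le c/2$, then a mixture of the scheme with plain stretching satisfies $\mathbb E[C_S]\le c\,C_S^{LP}$ for every $S$.*

*Proof* The function $\lambda\mapsto\lambda(c+\pi U'(\lambda))$ is nonnegative on $[0,1]$. Integration by parts shows that its integral is $c/2-\pi\int_0^1U=1-\pi$. With probability $\pi$ run the given scheme. With the remaining probability use $R(y)=\min\{1,y\}$, and draw $\lambda$ proportionally to this function.

Fix $S$ and $t$, and write $z=z_S(t)$. By (2), plain stretching has $t_S\le t$ whenever $\lambda\le z$. For the given scheme we use (2), monotonicity and (4). Altogether,

$$\mathbb E\big[\lambda^{-1}\mathbf 1[t_S>t]\big]\le\pi U(z)+\int_z^1(c+\pi U'(\lambda))\,d\lambda=c(1-z).$$

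Integrating over $t$ and using (1) gives $\mathbb E[t_S/\lambda]\le c\,C_S^{LP}-c/2$.

Given $\lambda$ and the law of $R$, the map $R_e$ of an element $e\notin S$ is independent of $t_S$. Hence $\mathbb E[Y_e(t_S)]\le\mathbb E[x_e(t_S)/\lambda]$ for such $e$. For $e\in S$ we use $Y_e(t_S)\le x_e(t_S)/\lambda+\sup_y(R_e(y)-y)$. Now (3) and (1) give

$$\mathbb E[C_S]\le\mathbb E[t_S/\lambda]+\pi\theta\le c\,C_S^{LP}.\qquad\square$$

### 2.3 Maps with a lead and a stall

For the rest of Section 2 we assume that $d$ exceeds a sufficiently large absolute constant. Since $d$ is only an upper bound on the set sizes, this affects only $c_0$. All constants in $O(\cdot)$ are absolute.

Our maps have an exponent $a\in\{1,2\}$, a lead $\ell>0$, a stall length $L$, and a grid parameter $N$, which is a positive integer or $\infty$. Put

$$q=\ell/L,\qquad h=d/N,\qquad \varepsilon=d\ell L+d^2\ell q,$$

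and assume $h\le\ell\le L\le1/(4d)$. The map $R$ is built in three steps.

1. *Lead.* Let $\varphi(y)=\min\{1,\ y+\ell(y-L)_+^a\}$.
2. *Stall.* With probability $q$ the map is *marked*. Independently draw $\beta\in[0,1]$ with $\Pr[\beta\le b]=b^a$. If the map is marked and $y<1$, let $Q(y)=\varphi(y)-\min\{L,(\varphi(y)-\beta)_+\}$. Otherwise let $Q(y)=\varphi(y)$.
3. *Grid.* Independently draw $\alpha$ uniformly from $[0,1)$ and let $R(y)=\lfloor NQ(y)+\alpha\rfloor/N$. If $N=\infty$, let $R=Q$.

A marked element thus pauses at level $\beta$ until it has lost $L$ units, and it recovers the loss at $y=1$.

**Proposition 1** *$R$ is a rounding map, and for all $y\ge0$,*

$$\min\{1,y\}-L\cdot\mathbf 1[\text{marked and }y<1]-\tfrac1N\ \le\ R(y)\ \le\ (1+\ell)\min\{1,y\}+\tfrac1N. \tag{5}$$

*Proof* The function $b\mapsto b-\min\{L,(b-\beta)_+\}$ is continuous, nondecreasing and nonnegative on $[0,1]$. So $Q$ and $R$ are nondecreasing, right-continuous, take values in $[0,1]$, and equal 1 at $y=1$. For $y<1$,

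$$\mathbb E\big[\min\{L,(\varphi(y)-\beta)_+\}\big]=\int_0^L\Pr[\beta<\varphi(y)-b]\,db\ge L(y-L)_+^a.$$

Thus $\mathbb E[R(y)]=\mathbb E[Q(y)]\le\varphi(y)-\ell(y-L)_+^a\le y$. Finally, (5) follows from $|R-Q|\le1/N$ and $\min\{1,y\}\le\varphi(y)\le(1+\ell)\min\{1,y\}$. □

Fix a set $S$, write $\kappa=\kappa(S)$, and fix a profile $p$. We discard the elements with $p_e=0$, and sums run over the remaining elements of $S$. For independent copies $R_e$ of $R$, define

$$\tau=\min\Big\{s\ge0:\ \sum_eR_e(sp_e)\ge\kappa\Big\}.$$

Plain stretching would give $\tau=1$, and our aim is $\mathbb E[\tau]<1$. Let $\tau_0$ be defined like $\tau$, with the same values $\alpha_e$ but with all marks removed. Put $F(s)=\sum_e\varphi(sp_e)$.

**Proposition 2** *Let $f$ be either $\varphi$ or $y\mapsto\min\{1,y\}$, and let $s,\delta\ge0$. Then either $f((s+\delta)p_e)=1$ for at least $\kappa$ elements, or $\sum_ef((s+\delta)p_e)\ge\sum_ef(sp_e)+\delta$. Consequently,*

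$$F(s)\ge\kappa-\delta\quad\Longrightarrow\quad\tau_0\le s+\delta+h. \tag{6}$$

*Proof* If at most $\kappa-1$ elements reach the value 1, the other elements have total $p$-value at least 1. Each of them gains at least $\delta p_e$. For (6), apply this with $\delta+h$ in place of $\delta$. The grid preserves the value 1 and changes the sum by at most $h$. □

We next measure the delay caused by one stall. Let

$$u_e=\frac{1-p_e}{p_e},\qquad g(u)=\sum_ep_e\min\{u,u_e\}=\sum_e\min\{1,(1+u)p_e\}-\kappa.$$

Let $u^*$ be the largest $u\in[0,L]$ with $g(u)\le L$, and put $m_e=\min\{u_e,u^*\}$. Since $g(u)\le du$,

$$L/d\le u^*\le L,\qquad\sum_ep_em_e=g(u^*)\le L. \tag{7}$$

**Lemma 3** *We have $\tau\in[\frac12,\frac32]$, $\tau_0\le1+h$, $\mathbb E[(\tau-1)^2]=O(\varepsilon)$, and*

$$\mathbb E[\tau]\le\mathbb E[\tau_0]+q\sum_ep_e^am_e+O(\varepsilon).$$

*Proof* Let $M$ be the number of marked elements. The upper bound in (5) gives $\kappa\le(1+\ell)\tau\kappa+h$. For the other direction, combine the lower bound in (5) with Proposition 2 for $f(y)=\min\{1,y\}$, $s=1$ and $\delta=ML+h$. We obtain

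$$1-2\ell\le\tau\le1+ML+h.$$

The same holds for $\tau_0$ with $M=0$. Since $M\le d$ and $L^2\mathbb E[M^2]\le d\ell L+d^2\ell^2\le\varepsilon$, the first three claims follow.

If $M=0$ then $\tau=\tau_0$. Therefore

$$\mathbb E[\tau-\tau_0]\le2\ell\cdot dq+\mathbb E\big[(\tau-1)\mathbf 1[M\ge1]\big].$$

When $M\ge2$ we have $\tau-1\le2M(M-1)L$. These outcomes contribute at most $2d^2q^2L=O(\varepsilon)$.

Now suppose that $e$ is the only marked element. We claim that

$$\tau\le1+h+m_e\cdot\mathbf 1[\beta_e<p_e+3\ell]. \tag{8}$$

If $\beta_e\ge p_e+3\ell$, then $\varphi(sp_e)\le(1+\ell)^2p_e\le\beta_e$ for all $s\le1+h$. The mark has no effect in this range, so $\tau=\tau_0\le1+h$.

Otherwise let $s=1+m_e+h$. If $\kappa$ elements $e'$ have $sp_{e'}\ge1$, then $\tau\le s$. Assume this is not so. Proposition 2 then gives

$$\sum_{e'}\min\{1,sp_{e'}\}\ge\kappa+g(m_e)+h.$$

If $m_e=u_e$, then $sp_e\ge1$, so the stall is over and (5) gives $\tau\le s$. If $m_e=u^*$, then $g(u^*)=L$. Indeed, $g(u^*)<L$ would force $u^*=L$, and Proposition 2 would produce $\kappa$ elements with $(1+u^*)p_{e'}\ge1$. Again (5) gives $\tau\le s$. This proves (8).

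Since $\Pr[\beta_e<p_e+3\ell]\le p_e^a+6\ell$, the outcomes with $M=1$ contribute at most

$$q\sum_e\big(h+(p_e^a+6\ell)m_e\big)\le q\sum_ep_e^am_e+7d\ell q.\qquad\square$$

### 2.4 Two complementary maps

We use two choices of parameters. Both satisfy the assumptions of Section 2.3 and have $\varepsilon=O(d^{-36})$.

| | $a$ | $\ell$ | $L$ | $N$ | $q$ | $h$ |
|---|---|---|---|---|---|---|
| First map | 1 | $4d^{-32}$ | $d^{-5}$ | $\infty$ | $4d^{-27}$ | $0$ |
| Second map | 2 | $d^{-25}$ | $d^{-12}$ | $d^{33}$ | $d^{-13}$ | $d^{-32}$ |

Let $\nu=\sum_ep_e(1-p_e)$, and call $p$ *nearly integral* if $\nu\le d^{-5}/4$. The first map gains on nearly integral profiles, and the second gains on all others.

**Lemma 4** *For the first map, $\mathbb E[\tau]\le1+O(d^{-36})$. If $p$ is nearly integral, then $\mathbb E[\tau]\le1-2d^{-32}+O(d^{-36})$.*

*Proof* Here $\varphi(y)\ge\min\{1,(1+\ell)y\}-\ell L$, so $F(1/(1+\ell))\ge\kappa-d\ell L$. By (6), $\tau_0\le1-\ell+O(\varepsilon)$. Lemma 3 gives

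$$\mathbb E[\tau]\le1-\ell+q\sum_ep_em_e+O(\varepsilon).$$

By (7), $q\sum_ep_em_e\le\ell$, which proves the first claim. Moreover $p_em_e\le\min\{1-p_e,p_e\}\le2p_e(1-p_e)$. For nearly integral $p$ this yields $q\sum_ep_em_e\le2q\nu\le\ell/2$. □

The gain of the second map comes from the following property of grid rounding.

**Lemma 5** *Let $f_1,\dots,f_r$ be increasing bijections of $[0,\infty)$, let $\alpha_1,\dots,\alpha_r$ be independent and uniform on $[0,1)$, and let $J$ be a positive integer. Let $\sigma$ be the first $s$ with $\sum_i\lfloor f_i(s)+\alpha_i\rfloor\ge J$. Then*

$$\mathbb E\Big[\sum_if_i(\sigma)\Big]\le J-\frac1{r+1}.$$

*Proof* Almost surely no two terms jump at the same moment, so $\sum_i\lfloor f_i(\sigma)+\alpha_i\rfloor=J$. Call $i$ *pivotal* if $f_i(\sigma)+\alpha_i$ is an integer. Some index is always pivotal. Put $D_i=\lfloor f_i(\sigma)+\alpha_i\rfloor-f_i(\sigma)$. We show that

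$$\mathbb E[D_i]=\mathbb E\big[(1-\alpha_i)\mathbf 1[i\text{ is pivotal}]\big]. \tag{9}$$

Summing over $i$ then gives $J-\mathbb E[\sum_if_i(\sigma)]\ge\mathbb E[\min_i(1-\alpha_i)]=1/(r+1)$.

Fix all offsets except $\alpha=\alpha_i$. For $0\le j\le J$, let $b_j$ be the value of $f_i$ at the first moment when the other terms sum to at least $J-j$, with $b_j=\infty$ if there is none. Then

$$f_i(\sigma)=H(\alpha):=\min_{0\le j\le J}\max\{b_j,\ j-\alpha\}.$$

So $H(\alpha)+\alpha$ is continuous and piecewise linear with slopes 0 and 1, and it is flat only at integer values.

If it has no flat piece, then $H$ is constant and both sides of (9) vanish. Otherwise it increases by less than 1 in total. It then takes exactly one integer value, on an interval with endpoints $a_1<a_2$, and $i$ is pivotal exactly on this interval. We have $D_i=a_1-1$ to the left of the interval, $D_i=\alpha$ on it, and $D_i=a_2$ to its right. The mean of $D_i$ is

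$$a_1(a_1-1)+\frac{a_2^2-a_1^2}2+a_2(1-a_2)=\int_{a_1}^{a_2}(1-\alpha)\,d\alpha,$$

which proves (9). □

**Lemma 6** *For the second map, $\mathbb E[\tau]\le1+d^{-32}+O(d^{-36})$. If $p$ is not nearly integral, then $\mathbb E[\tau]\le1-d^{-35}/5+O(d^{-36})$.*

*Proof* Put $\psi=\sum_ep_e^2m_e/L$, which lies in $[0,1]$ by (7), and let $s_0=1-\ell\psi$. Lemma 3 reads

$$\mathbb E[\tau]\le1+(\mathbb E[\tau_0]-s_0)+O(d^{-36}). \tag{10}$$

*The lead pays for the stalls.* We have $(s_0p_e-L)_+^2\ge(p_e-2L)_+^2\ge p_e^2-4L$. Hence

$$\varphi(s_0p_e)\ge p_e+p_e\min\{u_e,\ell(p_e-\psi)\}-4\ell L.$$

Define

$$\delta_e=\min\{u_e,\ell(p_e-\psi)\}-\frac{m_e}{u^*}\,\ell(p_e-\psi).$$

Since $\sum_ep_em_e(p_e-\psi)=\psi(L-g(u^*))\ge0$, summing over $e$ gives

$$F(s_0)\ge\kappa+\sum_ep_e\delta_e-4d\ell L. \tag{11}$$

We check that $\delta_e\ge-\ell L$ for every $e$, using $\ell\le L/d\le u^*$.

- If $u_e\ge u^*$, then $\delta_e=0$.
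- If $u_e<u^*$ and $p_e\ge\psi$, the subtracted term is at most each argument of the minimum, so $\delta_e\ge0$.
- If $u_e<u^*$ and $p_e<\psi$, then $\delta_e\ge\ell(p_e-\psi)\ge-\ell(1-p_e)\ge-\ell u_e\ge-\ell L$.

Thus $F(s_0)\ge\kappa-5d\ell L$. By (6), $\tau_0\le s_0+h+5d\ell L$, and (10) gives the first claim.

*The grid yields a gain.* Suppose now that $\nu>d^{-5}/4$. By (10) it suffices to prove

$$\mathbb E[\tau_0]\le s_0-d^{-35}/5. \tag{12}$$

An element with $u_e<u^*$ contributes at most $L$ to $\nu$. So by (7),

$$L(1-\psi)\ge\sum_ep_e(1-p_e)m_e\ge u^*(\nu-dL)\ge\frac{L\nu}{2d}.$$

Hence $\psi\le1-\rho$, where $\rho=d^{-6}/8$. Note that $\ell\rho=dh/8$.

**Case (a):** $F(s_0)\ge\kappa+3h$. The function $F$ is $2d$-Lipschitz, so $F(s_0-1/N)\ge\kappa+h$. Thus $\tau_0\le s_0-1/N$, and (12) holds.

**Case (b):** $F(s_0)<\kappa+3h$. We first show that no element has $\ell\rho/2<u_e\le4\ell$. Such an element would satisfy $p_e-\psi\ge\rho-4\ell\ge\rho/2$ and $m_e/u^*\le4dq\le\rho/4$. So it would have $\delta_e\ge\ell\rho/4$. Then (11) would give $F(s_0)\ge\kappa+\ell\rho/8-5d\ell L\ge\kappa+3h$, a contradiction.

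The elements therefore split into

$$A=\{e:u_e\le\ell\rho/2\},\qquad B=\{e:u_e>4\ell\}.$$

Let $s_1=s_0-\ell\rho/4$. For $e\in A$ we have $s_1p_e\ge s_1-\ell\rho/2\ge1-\ell+\ell\rho/4$. The lead at this point is at least $\ell(1-4L)$, and $4L\le\rho/4$, so $\varphi(s_1p_e)=1$. If $|A|\ge\kappa$, then $\tau_0\le s_1$ and (12) holds.

So assume $\kappa'=\kappa-|A|\ge1$, and define

$$G_e(s)=sp_e+\ell(sp_e-L)_+^2,\qquad G=\sum_{e\in B}G_e.$$

The function $G$ is convex. Its slope is at least $\sum_{e\in B}p_e\ge1$ everywhere, and at most $2d$ on $[0,1]$. For $e\in B$ and $s\le1+h$ we have $G_e(s)\le(1+\ell)^2/(1+4\ell)<1$, so $\varphi(sp_e)=G_e(s)$. Hence $F=|A|+G$ on $[s_1,1+h]$. In particular,

$$G(s_0)\ge\kappa'-5d\ell L,\qquad G(s_1)<\kappa'+3h-\ell\rho/4<\kappa'-h.$$

The second inequality shows that the rounded contribution of $B$ is still below $\kappa'$ at $s_1$. Together with $\tau_0\le1+h$, this implies that $\tau_0$ is exactly the first $s$ with

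$$\sum_{e\in B}\lfloor NG_e(s)+\alpha_e\rfloor\ge N\kappa'.$$

By Jensen's inequality and Lemma 5,

$$G(\mathbb E[\tau_0])\le\mathbb E[G(\tau_0)]\le\kappa'-\frac1{N(d+1)}\le G(s_0)-\frac1{2N(d+1)}.$$

The last step uses $5d\ell L=5d^{-36}$ and $N=d^{33}$. The upper bound on the slope now gives $\mathbb E[\tau_0]\le s_0-1/(4Nd(d+1))$, which implies (12). □

### 2.5 Completing the analysis

*Proof (of Theorem 1)* Our scheme tosses one fair coin to decide whether all elements use the first map or the second. Its excess is at most 1 by (5). Averaging Lemmas 4 and 6 bounds $\mathbb E[\tau]$ by $1-d^{-32}/2+O(d^{-36})$ for nearly integral profiles, and by $1-d^{-35}/10+O(d^{-36})$ for the others. Put $\gamma=d^{-35}/11$. Together with Lemma 3, there is a number $V=O(d^{-36})$ such that every profile satisfies

$$\mathbb E[\tau]\le1-\gamma,\qquad\mathbb E[(\tau-1)^2]\le V,\qquad\tau\in[\tfrac12,\tfrac32].$$

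The scheme draws $\lambda$ independently, with density $48\lambda(\frac12-\lambda)$ on $(0,\frac12]$. For $b\ge0$ let

$$X(b)=\mathbb E\big[\lambda^{-1}\mathbf 1[\lambda>b]\big]=24(\tfrac12-b)_+^2.$$

The event in (4) is $\lambda>z/\tau$, so the left side of (4) equals $\mathbb E[X(z/\tau)]$. This vanishes for $z\ge3/4$.

The derivative $X'$ is nonpositive and 48-Lipschitz. Also $1/\tau-1\ge1-\tau$ and $(1/\tau-1)^2\le4(\tau-1)^2$. So for every $z\in[0,1]$,

$$
\begin{aligned}
\mathbb E[X(z/\tau)]&\le X(z)+zX'(z)\,\mathbb E[1/\tau-1]+24\,\mathbb E[(1/\tau-1)^2]\\
&\le X(z)+\gamma zX'(z)+96V.
\end{aligned}
$$

Therefore (4) holds with

$$U(z)=X(z)+\gamma zX'(z)+384V(1-z).$$

We have $U(1)=0$ and $U'\ge-24(1+\gamma)-384V\ge-25$. Since $\int_0^1X=1$ and $\int_0^1zX'(z)\,dz=-1$,

$$\int_0^1U=1-\gamma+192V\le1-\gamma/2.$$

Take $\pi=1/25$. The resulting $c$ lies in $[1,\,2-\gamma/25]$, so both conditions of Lemma 2 hold. Thus $\mathbb E[C_S]\le(2-\gamma/25)\,C_S^{LP}$ for all $S$, and Lemma 1 completes the proof. □

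## 3 Unit Requirements

When $\kappa\equiv1$, a completed element covers every set that contains it. Leads and stalls are then unnecessary, and a much coarser grid can be used.

**Theorem 2** *If all sets have size at most $d$ and requirement one, Preemptive Generalized Min Sum Set Cover has a randomized polynomial time $\big(2-\frac2{6d+1}\big)$-approximation algorithm.*

**Lemma 7** *Let $\xi=\lfloor y+\alpha\rfloor-y$, where $y$ is real and $\alpha$ is uniform on $[0,1)$. Let $\xi'$ be uniform on $[-1,1]$. Then $\mathbb E[(b-\xi)_+]\le\mathbb E[(b-\xi')_+]$ for every real $b$.*

*Proof* Let $f$ be the fractional part of $y$. Then $\xi=1-f$ with probability $f$, and $\xi=-f$ otherwise. For $b<-1$ both sides vanish. For $b\in[-1,0]$,

$$\mathbb E[(b-\xi)_+]=(1-f)(b+f)_+\le(1+b)^2/4=\mathbb E[(b-\xi')_+].$$

For $b>0$ use $\mathbb E[(b-\xi)_+]=b+\mathbb E[(-b+\xi)_+]$ and the same identity for $\xi'$. The previous cases apply to $-\xi$, whose law has the same form as that of $\xi$. □

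*Proof (of Theorem 2)* Draw $N\in\{1,\dots,d\}$ with probability $2N/(d(d+1))$. Set

$$\lambda=\frac N{2d},\qquad R(y)=\min\{1,\lfloor Ny+\alpha\rfloor/N\},$$

with $\alpha$ uniform on $[0,1)$. The excess is $\theta\le\mathbb E[d/N]=2d/(d+1)$.

Fix $z$ and a profile $p$, padded with zeros to $d$ coordinates. The event in (4) is $Z<N$, where $Z=\sum_e\lfloor2dzp_e+\alpha_e\rfloor$ does not depend on $N$. The left side of (4) therefore equals

$$\frac4{d+1}\sum_{N=1}^d\Pr[Z<N]=\frac4{d+1}\,\mathbb E[(d-Z)_+].$$

Let $W$ be a sum of $d$ independent uniform variables on $[-1,1]$. Replacing the rounding errors in $Z$ one at a time by Lemma 7, we obtain (4) with

$$U(z)=\frac4{d+1}\,\mathbb E[(d-W-2dz)_+].$$

Clearly $U'\ge-8d/(d+1)$. Since $0\le d-W\le2d$, we have $U(1)=0$ and

$$\int_0^1U=\frac{\mathbb E[(d-W)^2]}{d(d+1)}=\frac{d^2+d/3}{d(d+1)}=1-\frac2{3(d+1)}.$$

Take $\pi=\frac{3(d+1)}{2(6d+1)}<1$. Then $c=2-\frac2{6d+1}$ and $\pi=\frac{c(d+1)}{8d}$. So $\pi U'\ge-c$ and $\pi\theta\le c/4$. Lemmas 2 and 1 give the theorem. □

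## 4 A Deterministic Bound for Sets of Any Size

Averaging the stretched solutions, instead of sampling one of them, bounds all cover times at once. The average is a linear kernel in the sense of [3].

**Theorem 3** *For every instance, a preemptive schedule with $C_S\le2C_S^{LP}-1$ for all $S$ can be found in deterministic polynomial time. It is a $\big(2-\frac2{n+1}\big)$-approximation.*

*Proof* Put $Y_e(0)=0$ and $Y_e(T)=\min\{1,\frac2T\int_0^Tx_e(t)\,dt\}$ for $T>0$. These functions are continuous and nondecreasing, and they equal 1 at $T=2n$. By (1), $\sum_eY_e(T)\le T$.

Fix $S$ and let $T_S=2C_S^{LP}-1\ge1$. By (1), $\int_0^{T_S}z_S\ge T_S/2$. The vector $p_e=\int_0^{T_S}v_{S,e}\big/\int_0^{T_S}z_S$ is a profile, and $x_e\ge v_{S,e}$ gives $Y_e(T_S)\ge p_e$. So $\sum_{e\in S}Y_e(T_S)\ge\kappa(S)$.

The procedure of Section 2.2, run with the times $T_S$ in place of $t_S$, gives $C_S\le T_S$. Finally, $C_S\le n$ implies $C_S^{LP}\ge(C_S+1)/2\ge\frac{n+1}{2n}C_S$. □

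## 5 Integrality Gap of the Relaxations

The configuration LP of [9] chooses a doubly stochastic assignment of elements to the slots $1,\dots,n$. For each set $S$ it also chooses a random injection $S\to[n]$ with these marginals, and it pays the expected cover time of $S$ under this injection. Its value lies between that of $\mathsf{LP}$ and the preemptive optimum [9, Lemma 8 and Theorem 2]. So the ratios in Theorems 1 and 2 bound the integrality gaps of both relaxations from above.

For the lower bound we use complete hypergraphs. For $d=k=2$, a gap of $4/3$ was already observed in [7].

**Theorem 4** *Let $1\le k\le d$. On instances in which every set has size $d$ and requirement $k$, the supremum of the ratio between the preemptive optimum and the value of $\mathsf{LP}$ is at least $2-\frac2{d+1}$. The same holds for the configuration LP.*

*Proof* Let $n>d$ be a multiple of $d$, and take all $d$-subsets of $[n]$ with unit weights. Fix a preemptive schedule with average cover time $\bar C$.

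For a $(d+1)$-subset $T$ and $e\in T$, let $a(T,e)$ be the amount of $e$ processed by the cover time of $T\setminus\{e\}$. At the earliest of these $d+1$ cover times, the elements of $T$ have already received at least $k$ units. Hence $\sum_{e\in T}a(T,e)\ge k$.

Choose $T$ and $e\in T$ uniformly at random. Then $S=T\setminus\{e\}$ is a uniform $d$-subset, and $e$ is uniform outside $S$. By time $C_S$, the elements outside $S$ have received at most $C_S-k$ units. Therefore

$$\frac k{d+1}\le\mathbb E[a(T,e)]\le\frac{\bar C-k}{n-d},\qquad\text{so}\qquad\bar C\ge\frac{k(n+1)}{d+1}.$$

For the configuration LP, assign every element to every slot to the extent $1/n$. Split the first $kn/d$ slots into $n/d$ consecutive blocks of length $k$. For a set $S$, choose a uniform block and place $k$ uniformly chosen elements of $S$ in it, in random order. Place the other elements of $S$ by a uniform injection into the slots after $kn/d$. Each element of $S$ then occupies each slot with probability $1/n$, and the expected cover time is $k(n+d)/(2d)$.

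The ratio is thus at least $\frac{2d}{d+1}\cdot\frac{n+1}{n+d}$, which tends to $2-\frac2{d+1}$ as $n\to\infty$. The value of $\mathsf{LP}$ is no larger than that of the configuration LP, so the bound holds for both. □

## References

1. C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson. On the approximability of single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 36(4), 2011.
2. Y. Azar, I. Gamzu, and X. Yin. Multiple intents re-ranking. In *STOC*, pages 669–678, 2009.
3. N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *SODA*, 2021. arXiv:2007.09172.
4. N. Bansal, A. Gupta, and R. Krishnaswamy. A constant factor approximation algorithm for generalized min-sum set cover. In *SODA*, pages 1539–1545, 2010.
5. N. Bansal and S. Khot. Optimal long code test with one free bit. In *FOCS*, pages 453–462, 2009.
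6. A. Bhangale and Y. Zhang. A 4.509-approximation algorithm for generalized min sum set cover. In *ICALP*, 2026. arXiv:2605.10031.
7. M. Farhadi, S. Gupta, S. Sun, P. Tetali, and M. C. Wigal. Hardness and approximation of submodular minimum linear ordering problems. arXiv:2108.00914.
8. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.
9. S. Im, M. Sviridenko, and R. van der Zwaan. Preemptive and non-preemptive generalized min sum set cover. *Mathematical Programming*, 145:377–401, 2014.
10. A. Lindermayr, Z. Liu, and N. Megow. Polytope scheduling with groups: unified models and optimal guarantees. arXiv:2501.17682.
11. M. Queyranne and M. Sviridenko. A $(2+\varepsilon)$-approximation algorithm for the generalized preemptive open shop problem with minsum objective. *Journal of Algorithms*, 45(2):202–212, 2002.
12. A. S. Schulz and M. Skutella. Random-based scheduling: new approximations and LP lower bounds. In *RANDOM*, pages 119–133, 1997.
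13. X. Sheng, C. Xu, and R. Zhang. A tight 4-approximation for generalized min-sum set cover via bidirectional kernel rounding. arXiv:2612.46663.
14. M. Skutella and D. P. Williamson. A note on the generalized min-sum set cover problem. *Operations Research Letters*, 39(6):433–436, 2011.
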